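# Self-Triggered Attitude Consensus of Multiple Rigid Body Networks with Unknown Inertia: A Regret Bound of Order $h+\sqrt\eta$, Sharp for Two Bodies

Claude

*Autonomous unpublished manuscript*

**Abstract—**This paper bounds the cost that a rigid body network actually pays for event-triggered attitude consensus with unknown inertias. The graph is directed and strongly connected, and bounds on the inertias and initial rates are known. The smooth team cost penalizes attitude disagreement, angular velocity and torque. Firstly, a self-triggered algorithm is given for any small dwell time $h$ and sensor error $\eta$. Its regret on $[0,T]$ against the centralized optimum with known dynamics is $O(h+\sqrt\eta+\eta^2T)$, learning included. The disagreement decays exponentially to $O(\eta)$, and each of the $N$ bodies broadcasts $N-1$ times. Secondly, a two-body problem is exhibited in which every deterministic protocol has worst-case regret at least a constant times $h+\sqrt\eta$. With known inertias and shared initial samples, $h^2+\eta$ is achievable in place of $h+\sqrt\eta$. Finally, for exact samples and no imposed dwell time, the penalty on angular velocity is removed. The individual costs of any consensus-achieving benchmark are then matched within any tolerance. Finitely many events suffice if its torques and disagreements are square integrable.

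**Index Terms—**Optimal attitude consensus, rigid body networks, self-triggered control, unknown dynamics, regret.

## I. Introduction

Attitude consensus asks a group of rigid bodies to agree on an orientation by exchanging information with neighbors. In practice the inertias are uncertain, energy is limited, and sensors and actuators work only at discrete instants. A useful guarantee should therefore say how much performance is lost under these restrictions.

Optimal consensus is commonly formulated through coupled Hamilton–Jacobi–Bellman (HJB) equations [2]. Jin et al. [1] combined this formulation with event-triggered reinforcement learning for rigid bodies. Their stability theorem concerns an ideal controller built from solutions of the HJB equations, and their lower bound on the inter-event times contains a factor that decays with time. For the learned controller, the conclusion is uniform ultimate boundedness (UUB). The incurred cost is not bounded. Recent learning methods give semiglobal UUB for stochastic networks [3], or practical fixed-time convergence for a cost constructed by inverse optimality [4], [5]. To our knowledge, no result for this problem bounds the incurred cost against the optimum of a prescribed criterion with a matching lower bound.

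More is known in neighboring settings. Cost guarantees for event-triggered control of a single system appear in [6]. For known models, nonuniform sampling grids are analyzed in [7], [8], and sampled reachability and convergence in [9], [10]. Finite-time identification is used for adaptive regulation in [11]. For linear-quadratic control, the loss caused by a model error is quadratic in that error [12], and the optimal regret order is known [13]. Attitude control differs because of the topology of $SO(3)$ [14]: two ways of turning can have equal cost. We show that the better way can depend sharply on the unknown inertia, and that this determines the worst-case price of learning.

The main contributions are as follows.

1) For a team cost that also penalizes angular velocity, we obtain regret $O(h+\sqrt\eta+\eta^2T)$ with a uniform dwell time, from arbitrary initial attitudes (Theorem 1). With exact samples, the UUB conclusion of [1] is replaced by exponential consensus at a cost within $O(h)$ of the optimum. No HJB solution, approximation architecture or excitation condition is assumed.

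2) The order $h+\sqrt\eta$ cannot be improved in general, even by a centralized protocol (Theorem 2). The obstruction is the unknown inertia (Corollary 1).

3) For the error functional of [1] itself and exact samples, we match the cost of every body under any consensus-achieving benchmark within any tolerance (Theorem 3).

Our controller differs from that of [1]. It holds the torque directly, without a compensator. It estimates the inertias, and each body then solves one optimal control problem for the whole network. We make no claim about the complexity of that computation.

Section II fixes notation. Section III formulates the problem and proves two lemmas. Section IV contains the main results, and Section V concludes.

## II. Preliminaries

### A. Notations

The Euclidean and Frobenius norms are written $|\cdot|$. On the time interval under discussion, $\|\cdot\|$ is the $L^2$ norm and $\|\cdot\|_\infty$ is the supremum norm. The matrix $\omega^\times$ satisfies $\omega^\times v=\omega\times v$, and $\mathbf e_1,\mathbf e_2,\mathbf e_3$ is the standard basis of $\mathbb R^3$.

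The constant $C$ may change from line to line. Unless stated otherwise, it depends only on $N$, the cost and the bounds in Assumption 1.

### B. Graph Theory

The $N\ge2$ bodies are the nodes of a directed graph with weights $a_{ij}\ge0$. Body $i$ receives messages from body $j$ when $a_{ij}>0$. The graph is strongly connected throughout. Hence any two nodes are joined by a directed path with at most $N-1$ edges, and the kernel of the Laplacian consists of the constant vectors.

## III. Event-Triggered Optimal Attitude Consensus with Unknown Inertia

### A. Problem Formulation

Body $i$ has state $x_i=(X_i,\omega_i)\in SO(3)\times\mathbb R^3$ and dynamics
$$\dot X_i=X_i\omega_i^\times,\qquad J_i\dot\omega_i=-\omega_i\times J_i\omega_i+\tau_i. \tag{1}$$
Since $\frac{d}{dt}|J_i\omega_i|^2=2(J_i\omega_i)^\top\tau_i$, solutions exist globally for locally square integrable torques. Symbols without an index collect all bodies.

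*Assumption 1:* Each unknown $J_i$ lies in $\mathcal J=\{J=J^\top: j_-I_3\le J\le j_+I_3\}$, and $|\omega_i(0)|\le\Omega$. The positive numbers $j_-,j_+,\Omega$ are known.

Define the disagreement and the team cost by
$$d(x)^2=\sum_i\big(|X_i-X_1|^2+|\omega_i|^2\big),$$
$$F=\int_0^\infty\ell\,dt,\qquad \ell=c(x)+\sum_i\tau_i^\top R_i\tau_i,\quad R_i>0.$$

*Assumption 2:* The function $c$ is smooth, and $c_-d^2\le c\le c_+d^2$ for some $c_-,c_+>0$.

*Remark 1:* The consensus error of [1] is
$$\delta_i=\sum_ja_{ij}\big[(\omega_i-\omega_j)+\alpha_i(\sigma_i-\sigma_j)\big],\qquad\alpha_i>0, \tag{2}$$
where $\sigma_i$ is the modified Rodrigues parameter (MRP) of a rotation by less than $\pi$. Let $\chi(X)\in[0,1]$ be smooth. Let it equal one when all rotation angles are below a prescribed bound less than $\pi$, and vanish when some angle is near $\pi$. For positive definite weights $P_i$ and any $\beta>0$,
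$$c=\chi\sum_i\delta_i^\top P_i\delta_i+(1-\chi)\sum_i|X_i-X_1|^2+\beta|\omega|^2$$
satisfies Assumption 2, because MRPs are bi-Lipschitz coordinates on the support of $\chi$. Section IV-C treats (2) without $\chi$ and $\beta$.

*Definition 1 (Protocol):* An *event* of a body is an instant at which it samples its state, broadcasts or changes its torque. The torque is held between events. The bodies share a clock, and the first event of each is at $t=0$.

- The protocol has *dwell time* $h$ if consecutive events of each body are at least $h$ apart.
- Messages arrive within time $h$ and are stored until read.
- A sample returns an arbitrary point of $SO(3)\times\mathbb R^3$ within distance $\eta$ of the true state.

The protocol is *distributed* if each body uses only its own samples, its neighbors' messages and the design data $N,\ell,j_\pm,\Omega,h,\eta$.

*Definition 2 (Regret):* Let $V_J(x)$ be the infimum of $F$ from $x$ over all square integrable torques. The regret is
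$$\mathcal R(T)=\int_0^T\ell\,dt+V_J(x(T))-V_J(x(0)).$$

By dynamic programming, $\mathcal R$ is nonnegative and nondecreasing. It bounds from above the excess of the cost incurred on $[0,T]$ over the optimum $V_J(x(0))$.

### B. Steering with Held Torques

The first lemma is a quantitative version, for (1), of the sampled reachability principle of [9].

*Lemma 1:* Given $M>0$ and a sufficiently small $s>0$, there are $r,C>0$, depending also on $M$ and $s$, with the following property. Let $(x,\tau)$ be a motion of one body on $[0,2s]$, with inertia in $\mathcal J$ and $|\omega(0)|+\|\tau\|\le M$. Let $y$ be a state, let $w\in L^2$, put $W(t)=\int_0^tw$, and suppose that
$$D:=|y-x(0)|+\|W\|_\infty\le r.$$
Then there is a function $\nu$, constant on $[0,s)$ and on $[s,2s)$, such that $\tau+w+\nu$ steers $y$ to $x(2s)$. The resulting motion $x'$ satisfies
$$\|\nu\|_\infty+\|x'-x\|_\infty\le CD.$$
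Moreover, the derivative of $x(2s)$ with respect to the two values of $\nu$ has an inverse of norm at most $C$.

*Proof:* Put $U(t)=\int_0^t\tau$. The variables $(X,\omega-J^{-1}U)$ satisfy a differential equation that is polynomial in these variables and $U$. By Gronwall's inequality, the motion is a $C^2$ function of $(x(0),U)$ in the supremum norm. Its first two derivatives are bounded uniformly for bounded data.

Write a variation of the attitude as $X\theta^\times$. The variational equations are
$$\dot\theta=\tilde\omega-\omega\times\theta,\qquad \dot{\tilde\omega}=A(t)\tilde\omega+J^{-1}\nu,$$
with $A$ uniformly bounded. If $\nu$ takes the values $\nu_1,\nu_2$, then
$$\tilde\omega(2s)=sJ^{-1}(\nu_1+\nu_2)+O(s^2\|\nu\|_\infty),$$
$$\theta(2s)=\tfrac12s^2J^{-1}(3\nu_1+\nu_2)+O(s^3\|\nu\|_\infty).$$
For small fixed $s$, this linear map is invertible, uniformly in the motion. The implicit function theorem gives the assertion. ∎

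### C. Properties of Optimal Motions

*Lemma 2:* Under Assumption 2, every motion of finite cost satisfies $d(x(t))\to0$. The following hold uniformly for inertias in $\mathcal J$ and initial states in any bounded set.

1) $V_J(x)\le Cd(x)^2$, and $V$ is Lipschitz in $(J,x)$.

2) An optimal torque exists. Every optimal torque is continuously differentiable and, for some $\mu>0$,
$$d(x^*(t))+|\tau^*(t)|+|\dot\tau^*(t)|\le Ce^{-\mu t}. \tag{3}$$

*Proof:* Braking each body and then turning it to a common attitude shows that $V$ is bounded on bounded sets. For small $d(x)$, apply Lemma 1 to the constant motion $(X_1,0)$. Together these give $V_J(x)\le Cd(x)^2$.

The function $\sum_i(|X_i-X_1|^2+|J_i\omega_i|^2)$ is comparable to $d^2$, and its derivative is at most $C\ell$ in absolute value. Along a motion of finite cost it is integrable, so it tends to zero and
$$d(x(t))^2\le C\int_t^\infty\ell. \tag{4}$$

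A minimizing sequence of torques has a weakly convergent subsequence in $L^2$. The primitives, and therefore the motions, converge uniformly on bounded intervals. Lower semicontinuity shows that the limit is optimal.

By (4), optimal motions stay in a bounded set. Along them, $\frac d{dt}V_J\le-c_-d^2\le-2\mu V_J$ for some $\mu>0$. Hence
$$d(x^*(t))^2+\int_t^\infty|\tau^*|^2\le Ce^{-2\mu t}.$$

On $[t,t+2s]$, the torque $\tau^*$ minimizes the cost with both endpoints fixed. By Lemma 1 the endpoint map is a submersion, so a Lagrange multiplier exists. Also $|\nabla c|\le Cd$ on bounded sets, because $\nabla c$ vanishes where $d=0$. Testing stationarity on the step functions of Lemma 1 therefore bounds the multiplier by $Ce^{-\mu t}$.

Stationarity in all directions gives $2R_i\tau_i^*=-J_i^{-1}p_{\omega_i}$. Here $p$ solves the linear adjoint equation, which has bounded continuous coefficients, forcing $-\nabla c$ and the multiplier as terminal value. Thus $|p|+|\dot p|\le Ce^{-\mu t}$, which proves (3).

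A nearby initial state can be steered onto $x^*$ by Lemma 1 with $w=0$. This gives the Lipschitz bound in $x$. Finally, reproducing $x^*$ with inertias $J'$ changes the torque by at most $C|J'-J|(|\tau^*|+|\omega^*|^2)$. By (3), this gives the Lipschitz bound in $J$. ∎

## IV. Main Results

### A. Self-Triggered Learning Algorithm

The algorithm explores first and then uses certainty equivalence, as is standard in adaptive control [12], [13]. Its holding intervals are graded by the variation of the planned torque, an idea taken from [7].

Set $b=h+\sqrt\eta$. Fix $s$ so that Lemma 1 applies to all optimal motions starting with $|\omega_i|\le\Omega+1$.

**Algorithm 1 (for body $i$).**

*Step 1 (Probing).* Apply the torques $0,\mathbf e_1,\mathbf e_2,\mathbf e_3$ on four consecutive intervals of length $b$, and then zero torque until $t_0=(N+3)b$. From the sampled rates $\hat\omega_i$, form
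$$\Delta_k=\frac{\hat\omega_i((k+1)b)-\hat\omega_i(kb)}{b},\qquad Y_i=[\Delta_1-\Delta_0,\ \Delta_2-\Delta_0,\ \Delta_3-\Delta_0].$$
Choose $\hat J_i\in\mathcal J$ so that $\hat J_i^{-1}$ is nearest to $Y_i$.

*Step 2 (Flooding).* Create the record $(i,\hat J_i,y_i)$, where $y_i$ is the sample taken at $t=0$. At the times $4b,\dots,(N+2)b$, broadcast all records held. By time $t_0$, every body holds all records.

*Step 3 (Planning).* Compute an optimal motion $(x^*,\tau^*)$ for the inertias $\hat J$ and the initial state $y$. All bodies break ties by the same rule.

*Step 4 (Tracking).* For $n=0,1,\dots$, let $I_n=[2ns,2(n+1)s]$ and
$$k_{i,n}=\max\Big\{1,\Big\lceil b^{-1/2}\max_{I_n}|\dot\tau_i^*|^{1/4}\Big\rceil\Big\}.$$
Divide $I_n$ into $2k_{i,n}$ equal cells, and let $\bar\tau_i$ be the cellwise average of $\tau_i^*$. At time $t_n=t_0+2ns$, take a sample. Use Lemma 1, with inertia $\hat J_i$ and $w=\bar\tau_i-\tau_i^*$, to find the correction $\nu$ that steers this sample to $x_i^*(2(n+1)s)$. Apply $\bar\tau_i+\nu$, delayed by $t_0$.

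Every event time is known at the preceding event, so no continuous monitoring is required.

*Theorem 1:* Suppose that the graph is strongly connected and Assumptions 1 and 2 hold. There are $b_0,\mu,C>0$ such that, if $0<h+\sqrt\eta\le b_0$, Algorithm 1 has the following properties for all admissible inertias, initial states and sample errors.

1) For all $t\ge0$, $d(x(t))\le C(e^{-\mu t/2}+\eta)$.

2) For all $T\ge0$, $\mathcal R(T)\le C(h+\sqrt\eta+\eta^2T)$.

3) All inter-event times are at least $b\ge h$. Each body broadcasts $N-1$ times and has at most $C(b^{-1/2}+T)$ events in $[0,T]$. After time $C\log(1/b)$, its inter-event times equal the constant $s$.

In particular, if $\eta=0$, consensus is reached exponentially and $F\le V_J(x(0))+Ch$.

*Proof:* On $[0,t_0]$, the state moves by $O(b)$ and the cost is $O(b)$. By (1), $\Delta_k-\Delta_0=J_i^{-1}\mathbf e_k+O(b+\eta/b)$. Since $\eta\le b^2$, this gives $|\hat J-J|\le Cb$. Lemma 2 then yields
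$$V_{\hat J}(y)\le V_J(x(0))+Cb. \tag{5}$$

1) Put $\gamma_n=e^{-2\mu ns}$ and $E_n=|x_i(t_n)-x_i^*(2ns)|$, so that $E_0\le Cb$. The primitive $W$ of $\bar\tau_i-\tau_i^*$ vanishes at the ends of each cell. By (3),
$$\|W\|_\infty\le(s/k_{i,n})^2\max_{I_n}|\dot\tau_i^*|\le Cb\sqrt{\gamma_n}.$$
Thus the quantity $D$ of Lemma 1 is at most $E_n+\eta+Cb\sqrt{\gamma_n}$.

Suppose that $D\le r$, and let $x'$ be the motion predicted with inertia $\hat J_i$. Its torque and angular velocity are at most $C(\gamma_n+D)$. Along $x'$, the vector fields for $J_i$ and $\hat J_i$ therefore differ by at most $Cb(\gamma_n+D)$. By Gronwall's inequality, the true motion stays within $C(\eta+b\gamma_n+bD)$ of $x'$. Since $x'$ ends on $x_i^*$,
$$E_{n+1}\le C_1\big(\eta+b\sqrt{\gamma_n}+bE_n\big).$$

Let $D_n=\eta+b\sqrt{\gamma_n}$. Choose $C_2\ge2C_1e^{\mu s}$ large enough that $E_0\le C_2D_0$, and then take $b_0\le1/C_2$. Induction gives $E_n\le C_2D_n$. After decreasing $b_0$, the same induction gives $D\le r$ at every step. Consequently, on block $n$,
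$$\|x(t_0+\cdot)-x^*\|_\infty+\|\nu\|_\infty\le CD_n. \tag{6}$$
Together with (3), this proves the first claim.

2) By (6) and $|\nabla c|\le Cd$, the state cost on block $n$ exceeds the planned one by at most $C(\gamma_nD_n+D_n^2)$. Averaging does not increase the torque cost, and adding $\nu$ increases it by at most the same order. Summing over blocks and using (5), we obtain
$$\int_0^{t_n}\ell\,dt\le V_J(x(0))+C(b+\eta^2t_n).$$
Let $t_n$ be the first block endpoint after $\max\{T,\mu^{-1}\log(1/b)\}$. The first claim and Lemma 2 give $V_J(x(t_n))\le Cb$. Also $\eta^2\log(1/b)\le b$. Hence $\mathcal R(T)\le\mathcal R(t_n)\le C(b+\eta^2T)$.

3) By (3), $k_{i,n}\le\max\{1,\lceil Cb^{-1/2}\gamma_n^{1/4}\rceil\}$. Every cell therefore has length at least $\sqrt b/C$, which exceeds $b$ for small $b_0$. Moreover, $\sum_n(k_{i,n}-1)\le Cb^{-1/2}$, and $k_{i,n}=1$ once $t_n\ge C\log(1/b)$. Steps 1 and 2 use $N+3$ events spaced by $b$, of which $N-1$ are broadcasts. ∎

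*Corollary 1:* Suppose in addition that all inertias and all samples taken at $t=0$ are immediately available to every body. For small $h+\eta>0$, there is a protocol with dwell time $h$ and $\mathcal R(T)\le C(h^2+\eta+\eta^2T)$.

*Proof:* Omit Steps 1 and 2, and use $t_0=0$, $\hat J=J$ and $b=C_0h^2+\eta$. The analysis of Steps 3 and 4 needs only $\eta\le b$, $|\hat J-J|\le Cb$ and $E_0\le Cb$. The cells have length at least $\sqrt b/C$, which is at least $h$ for large $C_0$. ∎

### B. A Matching Lower Bound

Take $N=2$, $j_-=1$, $j_+=3$, $\Omega=1$ and
$$\ell=\tfrac14|X_1-X_2|^2+|\omega|^2+\rho^2|\tau|^2. \tag{7}$$
This cost satisfies Assumption 2.

*Theorem 2:* For every sufficiently small $\rho>0$, there are $\kappa,b_1>0$ and an admissible initial state $x_0$ with the following property. Let $h,\eta\ge0$ and $h+\sqrt\eta\le b_1$. For every deterministic protocol with dwell time $h$, there are $m\in[1,3]$ and sample errors of size at most $\eta$ such that $J_1=J_2=mI_3$ gives
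$$\mathcal R(1)\ge\kappa(h+\sqrt\eta).$$
This holds even if the protocol knows $x_0$ and all samples are shared instantly.

The proof finds an inertia at which continuing a turn and reversing it are equally good. It then uses a two-point indistinguishability argument. The expansion in Lemma 3 is of the boundary-layer type familiar from singular perturbation theory [15].

Lift the attitudes continuously to unit quaternions, with $\dot q_i=\frac12q_i\omega_i$. Let $z$ and $\xi$ be the scalar and vector parts of $\bar q_1q_2$, and put $g=(\xi,-\xi)\in\mathbb R^6$. Direct calculation gives
$$|g|^2=2(1-z^2)=\tfrac14|X_1-X_2|^2,\qquad\dot z=\tfrac12g^\top\omega,\qquad|\dot g|\le|\omega|.$$
For $J_i=mI_3$, set $a=\rho m$, so that $\rho\tau=a\dot\omega$. Define
$$v_\pm=\omega\mp g,\qquad G_\pm=4(1\mp z)+a|v_\pm|^2.$$
Expanding the squares shows that
$$\ell=|v_\pm|^2+a^2|\dot\omega|^2\pm4\dot z=|v_\pm+a\dot\omega|^2\mp2a\,v_\pm^\top\dot g-\dot G_\pm. \tag{8}$$

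By Lemma 2, a motion of finite cost has $z\to1$ or $z\to-1$. Call these classes $+$ and $-$, and let $V_\pm$ be the infimal costs within them. Then $V=\min\{V_+,V_-\}$.

*Lemma 3:* For small $a$, the following hold on $\{|z|\le\frac14,\ |\omega|\le3\}$, with absolute constants.

1) The remainders $r_\pm=V_\pm-G_\pm$ satisfy $|r_\pm|\le Ca^{3/2}$.

2) Every motion of class $\pm$ with cost at most $V_\pm+a^2$ satisfies
$$a^2\|\dot\omega\|^2=\tfrac12a|v_\pm(0)|^2+O(a^{5/4}).$$

3) If $D=|q'-q|+\sqrt a\,|\omega'-\omega|\le a^{3/4}$, then $|r_\pm(x')-r_\pm(x)|\le Ca^{3/4}D$.

*Proof:* Replacing $q_2$ by $-q_2$ exchanges the classes, so we treat class $+$. Write $v=v_+$ and $f=v+a\dot\omega$. By (8), the cost of a motion in this class is
$$4(1-z(0))+\|v\|^2+a^2\|\dot\omega\|^2=G_+(x(0))+\|f\|^2-2a\int_0^\infty v^\top\dot g\,dt. \tag{9}$$

1) Consider the motion defined by $\omega=g+v(0)e^{-t/a}$. It satisfies $\dot z\ge-|v|$, so $z\ge-\frac12$ for small $a$. The identity $|g|^2+|\omega|^2=|v|^2+4\dot z$ gives $\|g\|+\|\omega\|\le C$. Since $g$ is uniformly continuous, $g\to0$, and hence $z\to1$. For this motion, $f=a\dot g$ and $\|v\|\le C\sqrt a$. Thus (9) gives $V_+\le G_++Ca^{3/2}$.

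Now take any motion with cost at most $V_++a^2$. Its cost is bounded, so $\|\dot g\|\le\|\omega\|\le C$. The left side of (9) gives $\|v\|+a\|\dot\omega\|\le C\sqrt a$. The last term of (9) is therefore $O(a^{3/2})$. It follows that $V_+\ge G_+-Ca^{3/2}$ and $\|f\|\le Ca^{3/4}$.

2) For such a motion, $\|v\|^2+a^2\|\dot\omega\|^2=a|v(0)|^2+O(a^{3/2})$. Also
$$\big|\|v\|^2-a^2\|\dot\omega\|^2\big|\le\|f\|\big(\|v\|+a\|\dot\omega\|\big)\le Ca^{5/4}.$$
These two estimates give the claim.

3) Take a motion from $x$ whose cost is within $\varepsilon\le a^2$ of $V_+(x)$. Its angular velocity is uniformly bounded, because $|v(t)|^2\le|v(0)|^2+2\|v\|\|\dot v\|\le C$.

Fix a smooth cutoff $\chi$ that equals one near $t=0$ and vanishes for $t\ge1$. Let $\zeta_0$ and $\zeta_1$ be the differences in $q$ and in $\dot q$ between the states $x'$ and $x$, and set
$$\zeta(t)=\chi(t)\big(\zeta_0+te^{-t/a}\zeta_1\big).$$
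Then $\|\dot\zeta\|_\infty\le C$ and $\|\zeta\|_\infty+\|\dot\zeta\|+a\|\ddot\zeta\|\le CD$.

Normalize each quaternion $Q_i=q_i+\zeta_i$. The result is a motion from $x'$ that agrees with the original for $t\ge1$, so it has class $+$. Its angular velocities are $2\operatorname{Im}(Q_i^{-1}\dot Q_i)$. Hence $v$ and $\dot g$ change pointwise by at most $C(|\zeta|+|\dot\zeta|)$, and $\dot\omega$ changes by at most
$$C\big(|\zeta|(1+|\dot\omega|)+|\dot\zeta|+|\ddot\zeta|\big).$$
Therefore $v$, $\dot g$ and $f$ change by at most $CD$ in $L^2$.

The last two terms of (9) thus change by at most $C(a^{3/4}D+D^2+aD)\le Ca^{3/4}D$. Let $\varepsilon\to0$, and exchange $x$ and $x'$. ∎

Choose $x_0$ with $z=-2\rho$ and $\omega=g=:g_0$. Then $|\omega_i(0)|\le1$, $v_+(x_0)=0$ and $v_-(x_0)=2g_0$. Let $H(m)=V_+(x_0)-V_-(x_0)$.

*Lemma 4:* For small $\rho$, the function $H$ has a zero $m_*\in(1,3)$, and
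$$H(m)-H(m')\ge2\rho(m'-m)\qquad\text{for }1\le m<m'\le3.$$

*Proof:* The cost of a fixed motion is affine in $a^2$, with slope $\|\dot\omega\|^2$. Thus $V_\pm$ are concave in $a^2>0$, and $H$ is continuous. Lemma 3 gives $H(m)=8\rho(2-m)+O(\rho^{3/2})$, so a zero exists in $(1,3)$.

Put $a'=\rho m'$. By part 2 of Lemma 3, nearly optimal motions of class $-$ for $a'$ have $\|\dot\omega\|^2\ge3/a'$. Using them as competitors for $a$ gives
$$V_-|_{a'}-V_-|_a\ge3(a'^2-a^2)/a'\ge3(a'-a).$$
Nearly optimal motions of class $+$ for $a$ have $\|\dot\omega\|^2\le Ca^{-3/4}$. Using them as competitors for $a'$ gives
$$V_+|_{a'}-V_+|_a\le C\rho^{1/4}(a'-a).$$
Subtracting proves the claim. ∎

*Proof of Theorem 2:* We may assume $h+\sqrt\eta>0$. Below, $C$ is absolute, while $C_\rho$ may depend on $\rho$ but not on $m\in[1,3]$. For a constant $\Lambda$ and a small time $t$, both chosen below, put
$$m_1=m_*-\Lambda t,\qquad m_2=m_*+\Lambda t.$$
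Suppose that $\mathcal R(1)<t/2$ for both inertias and all admissible sample errors.

*The torque is small in energy.* Run the protocol for $m_1$ with exact samples, and let $\tau$ be its torque on $[0,t]$. The regret bound keeps the torque energy, and hence the state, bounded. Since $V$ is Lipschitz on bounded sets,
$$\rho^2\|\tau\|^2\le t/2+V(x_0)-V(x(t))\le C_\rho\big(t+\sqrt t\,\|\tau\|\big).$$
Thus $\|\tau\|^2\le C_\rho t$. Let $x^k$ be the motion produced by this same torque with inertia $m_k$. On $[0,t]$,
$$|x^k-x_0|\le C_\rho t,\qquad|x^1-x^2|\le C_\rho\Lambda t^2. \tag{10}$$

*The two inertias require different classes.* Lemma 4 gives $H(m_1)\ge2\rho\Lambda t$ and $H(m_2)\le-2\rho\Lambda t$. By Lemma 3 and (10), $V_+-V_-$ changes by at most $C_\rho t$ along either motion. Fix $\Lambda$ so large that the signs are preserved. Then $V=V_-$ along $x^1$ and $V=V_+$ along $x^2$.

*The protocol cannot distinguish them.* With the constant in (10), set
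$$t=\max\Big\{h,\sqrt{\eta/(C_\rho\Lambda)}\Big\}.$$
If $t=h$, the torque on $[0,t)$ is selected at time zero, so it is the same for both inertias. Otherwise, (10) shows that exact samples of $x^1$ are admissible samples of $x^2$. In either case, the protocol produces $\tau$ on $[0,t)$ for $m_2$ under admissible errors.

*One of the regrets is large.* Integrate (8) along $x^k$ with the appropriate sign. The regret at time $t$ is
$$\int_0^t\big(|v_\pm+\rho\tau|^2\mp2a\,v_\pm^\top\dot g\big)+r_\pm(x^k(t))-r_\pm(x_0).$$
For small $t$, part 3 of Lemma 3 applies. All terms other than the square are then bounded in absolute value by $C\rho^{1/4}\int_0^t(1+\rho|\tau|)$. By (10),
$$|v_\pm+\rho\tau|^2\ge\tfrac12|v_\pm(x_0)+\rho\tau|^2-C_\rho t^2.$$
Furthermore,
$$\tfrac12\big(|\rho\tau|^2+|2g_0+\rho\tau|^2\big)=|g_0|^2+|g_0+\rho\tau|^2.$$
The sum of the two regrets is therefore at least
$$\int_0^t\Big[|g_0|^2+|g_0+\rho\tau|^2-C\rho^{1/4}\big(1+|g_0+\rho\tau|^2\big)-C_\rho t^2\Big].$$
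Since $|g_0|^2=2(1-4\rho^2)$, this is at least $t$ when first $\rho$ and then $b_1$ are small. As regret is nondecreasing, this contradicts the supposition. Hence the worst-case regret at time one is at least $t/2\ge\kappa(h+\sqrt\eta)$. ∎

*Remark 2:* For the cost (7), Theorems 1 and 2 determine the minimax regret up to constants. It has order $h+\sqrt\eta$ on every horizon $T\ge1$ with $\eta^{3/2}T\le1$. For the same cost, Corollary 1 gives $O(h^2+\eta)$ on a fixed horizon when the inertias are known. The lower bound is a worst-case statement, and other costs or initial states may allow smaller regret.

### C. Individual Performance Functions with Exact Samples

We now drop Assumption 2 and use the MRP model of [1], with initial rotation angles below $\pi$:
$$\dot\sigma_i=G(\sigma_i)\omega_i,\qquad G(\sigma)=\tfrac12\Big(\sigma^\times+\sigma\sigma^\top+\tfrac{1-|\sigma|^2}2I_3\Big).$$
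With $\delta_i$ as in (2), the individual costs are
$$F_i=\int_0^\infty\begin{bmatrix}\delta_i\\\tau_i\end{bmatrix}^\top Q_i\begin{bmatrix}\delta_i\\\tau_i\end{bmatrix}dt,\qquad Q_i\ge0.$$

A *benchmark* is a common rule that assigns a locally square integrable torque $\tau^\circ$ to the data $(J,x(0))$. Its MRP motion must exist for all time, have finite costs $F_i^\circ$, and satisfy $\sigma_i^\circ-\sigma_j^\circ\to0$ and $\omega_i^\circ-\omega_j^\circ\to0$. In this subsection, $h$ is only the probing step and the bound on message delays.

*Theorem 3:* Suppose that the graph is strongly connected, Assumption 1 holds and $\eta=0$. Fix a benchmark and $\varepsilon>0$. There is a distributed self-triggered protocol with $N-1$ broadcasts per body that has the following properties. They hold for all sufficiently small $h$, with a threshold depending on the data, the benchmark and $\varepsilon$.

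1) Consensus is achieved, every bounded interval contains finitely many events, and $F_i\le F_i^\circ+\varepsilon$ for every $i$.

2) If $\tau^\circ$, $\sigma_i^\circ-\sigma_j^\circ$ and $\omega_i^\circ-\omega_j^\circ$ are square integrable, the total number of events can be made finite. The bodies then reach exact consensus at rest in finite time.

*Proof:* 1) Run Step 1 with $b=h$, and write $B=J_i^{-1}$. After the substitutions $t=hu$ and $\omega_i=\omega_i(0)+hv$, the probing equations are smooth in $(h,B,\omega_i(0))$, including at $h=0$. Hence
$$Y_i=B+hE(h,B,\omega_i(0))$$
with $E$ smooth. For small $h$, this map is injective on the compact convex set of admissible inverses. Body $i$ therefore recovers $J_i$ exactly. After flooding, every body can compute the benchmark.

Split each unit interval into finitely many blocks on which Lemma 1 applies to the benchmark. On each block, replace $\tau^\circ$ by its averages over an even number of equal cells, and add the correction from Lemma 1. As the cells are refined, the averaging error tends to zero in $L^2$. The correction, the state deviation and the change in each cost then tend to zero as well.

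On block $n\ge1$, refine until the cost changes are below $2^{-n-1}\varepsilon$ and the deviation in $(\sigma,\omega)$ is below $2^{-n}$. Probing costs $O(h)$ and causes an $O(h)$ mismatch, which the first block removes at cost $O(h)$. All later blocks start exactly on the benchmark, delayed by $t_0$. This proves the first claim.

2) It suffices to modify the benchmark, at arbitrarily small extra cost, so that it reaches consensus at rest in finite time. Part 1 then needs only finitely many blocks. We use the time scaling of [16].

Let $\psi=\sum_i|\sigma_i^\circ-\sigma_1^\circ|^2$, take $T$ large, and let $S\in[2T,3T]$. Follow the benchmark until time $S-T$. Traverse its segment $[S-T,S]$ at a speed $\lambda$ that falls linearly from one to zero during time $2T$. At benchmark time $u$, this speed is $\lambda=\sqrt{(S-u)/T}$. The rate and torque become
$$\lambda\omega_i^\circ\qquad\text{and}\qquad\lambda^2\tau_i^\circ-\frac{J_i\omega_i^\circ}{2T}.$$

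Square integrability of $\tau^\circ$ gives $|J_i\omega_i^\circ(u)|=o(\sqrt u)$. The integrals of the squared torque and the squared rate disagreement during braking thus tend to zero as $T\to\infty$, uniformly in $S$.

For the attitude disagreement, averaging over $S$ gives
$$\frac1T\int_{2T}^{3T}\Big[\psi(S)+\int_{S-T}^S\psi(u)\sqrt{\tfrac T{S-u}}\,du\Big]dS\le\Big(2+\frac1T\Big)\int_T^\infty\psi\longrightarrow0.$$
So $S$ can be chosen to make both the braking cost and the final disagreement $\psi(S)$ small.

Finally, move each $\sigma_i$ to $\sigma_1$ along a straight segment in unit time, starting and ending at rest. The matrix $G^{-1}=16G^\top/(1+|\sigma|^2)^2$ and its derivative are bounded on $\mathbb R^3$. This last maneuver therefore costs $O(\psi(S))$. ∎

*Remark 3:* Whenever the ideal HJB controller of [1] exists and achieves consensus at finite cost, the torque it generates is a benchmark. The performance function of [1] is $F_i$ plus a nonnegative penalty on the compensator input. Theorem 3 thus keeps every $F_i$ below that ideal value plus $\varepsilon$, without prior knowledge of the inertias. It does not assert that the sampled protocol is a Nash equilibrium.

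## V. Conclusion

We gave a distributed self-triggered algorithm for attitude consensus with unknown inertias in a known bounded set. For smooth team costs that penalize angular velocity, it has a uniform dwell time and regret $O(h+\sqrt\eta+\eta^2T)$. A two-body problem shows that the order $h+\sqrt\eta$ is unavoidable in general. With exact samples, the individual costs of a consensus-achieving benchmark can be matched within any tolerance, without the penalty on angular velocity.

Two questions remain open. One is the sharp regret order without that penalty. The other is whether the same order can be reached when each body solves only a problem of local size.
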